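# Multicast Topology and Loss Rates from Linearly Many Exact Group Reception Probabilities

Claude

*Autonomous unpublished manuscript*

Abstract—**Loss-based inference of a multicast tree works from the probabilities that a probe reaches at least one member of a group of receivers. We ask how many groups are needed if they must be fixed before anything is known about the tree. We assume independent losses, with link loss rates strictly between 0 and 1. For $N$ receivers and exact probabilities we show that: (i) one family of $O(N)$ groups determines the topology and loss rates of every tree; (ii) with at most $s$ members per group, $2\le s\le N$, the number of groups required is $\Theta(N^2/s)$; and (iii) with high probability, any given tree can be reconstructed from $O(N\log N)$ random groups in $O(N^2\log N)$ arithmetic operations. The first result rests on a Littlewood–Offord theorem for pairs of trees. With measured probabilities, $O(N\log N)$ groups and polynomially many probes identify the topology of trees with bounded branching, logarithmic depth and loss rates bounded away from 0 and 1. We show that some such restriction is needed for stability.**

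Keywords: End-to-End Measurement, Identifiability, Littlewood–Offord Problem, Multicast, Non-Adaptive Design, Topology Discovery.

## I. Introduction

### A. Motivation.

This paper determines how many group reception probabilities are needed to identify a multicast tree. For a group $U$ of receivers, let $\gamma(U)$ be the probability that a probe reaches some member of $U$. It can be estimated with one counter, incremented whenever anyone in the group acknowledges a probe.

When the topology is known, Cáceres, Duffield, Horowitz and Towsley [2] recover all link loss rates from at most $2N-1$ of these numbers, where $N$ is the number of receivers. Duffield, Horowitz, Lo Presti and Towsley [7] showed that the table of all $\gamma(U)$ also determines the topology. Their algorithm reads only part of the table. However, it begins with all pairs of receivers, and it selects further groups in the light of earlier answers.

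Does an unknown topology really raise the number of counters from linear to quadratic? If only pairs are used it does, since any pair left unexamined might share a link. Larger groups can cover all pairs cheaply. But each then mixes the effects of many links nonlinearly, and a competing tree has up to $2N-1$ parameters with which to imitate the result. We show that such imitation can be excluded, for all trees at once, by a fixed family of linearly many groups.

### B. Contribution.

We use the independent loss model of [7], recalled in Section II. Results (i)–(iii) concern exact probabilities. They require no bound on depth or branching, and no genericity of the loss rates.

*(i) A Linear Design.* With probability tending to 1, a family of $C_0N$ uniformly random groups distinguishes every two loss trees, where $C_0$ is an absolute constant. At least $2N-1$ groups are needed even for a known binary topology. The main step is to show that two trees can agree on a substantial fraction of all groups only for reasons involving a small set of receivers. See Section III.

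*(ii) Group Size.* In any family that identifies all trees, every receiver belongs to at least $N$ groups. Single receivers and pairs attain this bound exactly. With groups of size at most $s$, the optimal number of groups is $\Theta(N^2/s)$ for all $2\le s\le N$.

*(iii) Reconstruction.* We have no efficient decoder for the linear design. In Section IV we give a random family of $O(N\log N)$ groups from which any given tree is reconstructed, with high probability, in $O(N^2\log N)$ arithmetic operations.

*(iv) Measured Probabilities.* In Section V we bound the misclassification probability for $O(N\log N)$ groups. The resulting number of probes is polynomial for trees of bounded branching and logarithmic depth whose loss rates are bounded away from 0 and 1. For unrestricted trees, a near-linear family needs the probabilities to superpolynomial accuracy.

Section VI concludes, and the proofs are in Section VII.

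### C. Other Related Work.

Single receivers and pairs yield an additive tree metric, and earlier reductions in measurement cost choose pairs adaptively; see [10], [19] for networks and [5] for latent tree models. For branching ratio $\rho$, the optimal number of adaptive distance queries is $\Theta(\rho N\log_\rho N)$ [11], [15], [17]. This ranges from $N\log N$ to $N^2$. By using large groups, our design improves on the whole range without adaptivity. We know of no earlier subquadratic bound for fixed groups, or for unbounded branching. Designs for a known topology are studied in [22]. The insertion of receivers one at a time in Section IV follows [15], [19].

The function $1-\gamma$ is an arithmetic read-once formula in the sense of [1]. Small test sets for parametrized families are classical when test points can be taken from a large grid or a continuum [16], [21]. Here they must be vertices of the Boolean cube, and counting arguments alone lose a factor $\log N$.

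To remove that factor we treat near and far competitors separately, as is done for coin weighing [9] and for graph reconstruction from additive queries [3], [13]. The measurements there are linear or quadratic. Ours have degree $N$, beyond the range of the polynomial Littlewood–Offord bounds of [18]. We borrow Erdős's use of Sperner's theorem [8], the multidimensional form of that theorem [14], [20], and a second moment argument for threshold functions [6].

## II. Loss Trees and Designs

### A. Tree Model.

Let $R$ be a set of $N\ge2$ receivers. We identify each node other than the source with the set of receivers descended from it. A **topology** on $R$ is thus a family of nonempty sets, any two nested or disjoint, that contains $R$ and all singletons. The children $d(k)$ of a node $k$ are the maximal nodes properly contained in it. Link $k$ joins $k$ to its parent, and the parent of $R$ is the source. The topology **induced** on $S\subseteq R$ consists of the nonempty sets $k\cap S$.

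### B. Loss Model.

Links pass probes independently, link $k$ doing so with probability $\alpha_k$. A **loss tree** is a topology together with numbers $\alpha_k\in(0,1)$; these are the canonical loss trees of [7]. Let $A(k)$ be the probability that a probe reaches $k$. Then $1-\gamma(U)=z_R(U)$, where

$$z_k(U)=1-\alpha_k+\alpha_k\prod_{j\in d(k)}z_j(U). \tag{1}$$

At a leaf $k$, the product is replaced by the indicator that $k\notin U$. The receivers in any nonempty $S\subseteq R$ again see a loss tree, with the induced topology.

For disjoint nonempty groups, [7] defines

$$B(D_1,D_2)=\frac{\gamma(D_1)\gamma(D_2)}{\gamma(D_1)+\gamma(D_2)-\gamma(D_1\cup D_2)}. \tag{2}$$

For single receivers, $B(i,j)=A(k)$, where $k$ is their nearest common ancestor. Since $A$ decreases strictly along each path, single receivers and pairs determine the loss tree.

### C. Designs.

A **design** is a family of subsets of $R$. It is **identifying** if any two distinct loss trees have different values of $\gamma$ on at least one of its groups. We write $\mu$ for the uniform distribution on subsets. The letters $c,C,C_0,\ldots$ denote positive absolute constants.

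## III. Identifying Designs

### A. Agreement Between Two Loss Trees.

Given two loss trees, let $E=\{U:\gamma(U)=\gamma'(U)\}$. We shall see that $\mu(E)\le7/8$ when the trees differ. This suffices for a design of size $O(N\log N)$. For linear size we would like $\mu(E)$ to be polynomially small, but that is false: trees differing only on one leaf link agree on half of all groups. The next theorem says that a small set of receivers accounts for nearly all agreement.

For $K\subseteq R$, let $E_K$ be the set of $U$ such that every $U'$ with $U'\cap K=U\cap K$ lies in $E$.

*Theorem 1:* There are constants $c\in(0,1)$ and $C$ such that, for any two loss trees on $R$, some $K\subseteq R$ satisfies

$$|K|\le CN^{1-c}\qquad\text{and}\qquad\mu(E\setminus E_K)\le CN^{-c}.$$

### B. A Design of Linear Size.

The comparisons that involve only $K$ are few enough for $O(N)$ random groups to detect them all. Any further agreement costs a factor $O(N^{-c})$ per group, which offsets the $N^{O(N)}$ possible patterns of agreement.

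*Theorem 2:* There is a constant $C_0$ such that $C_0N$ groups, drawn independently from $\mu$, form an identifying design with probability tending to 1 as $N\to\infty$.

The value of $C_0$ given by our proof is very large.

### C. Lower Bounds and Group Size.

*Theorem 3:* (i) In an identifying design, the indicator vectors of the groups containing any given receiver span $\mathbb R^R$. Hence each receiver lies in at least $N$ groups, and the group sizes sum to at least $N^2$.

(ii) A deterministic procedure that recovers all loss rates on a known binary topology must read at least $2N-1$ values of $\gamma$ in the worst case, even if it is adaptive.

Single receivers and pairs have total size exactly $N^2$. Large groups therefore cannot reduce the total membership. They can, however, concentrate it in proportionally fewer counters.

*Theorem 4:* For $2\le s\le N$, the least number of groups in an identifying design whose groups have at most $s$ members lies between $N^2/s$ and $CN^2/s$.

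## IV. Reconstruction from Prefix Groups

Number the receivers $1,\ldots,N$ and write $[i]=\{1,\ldots,i\}$. Draw $U_1,\ldots,U_r$ independently from $\mu$. The **prefix design** consists of all groups $\{i\}$, $[i]$ and $U_t\cap[i]$. It has at most $(r+2)N$ members.

Suppose the loss tree on $[i-1]$ is known. The path to receiver $i$ leaves that tree at a **point** $p=(k,A)$ of some link $k$, where $A$ is the probability that a probe reaches the point. Here $A$ is at least $A(k)$, strictly so if $k$ is a leaf, and is less than the probability of reaching the parent of $k$.

For $U\subseteq[i-1]$, let $\phi_p(U)$ be the probability that a probe reaches no member of $U$, given that it reaches $p$. Then

$$\phi_{(k,A)}(U)=\pi_k(U)\,\bigl(1-\gamma(U\cap k)/A\bigr), \tag{3}$$

where $\pi_k(U)$ is the product of $z_j(U)$ over the siblings $j$ of $k$ and of its ancestors. At the true point,

$$\phi_p(U)=\frac{\gamma(U\cup\{i\})-\gamma(U)}{\gamma(\{i\})}. \tag{4}$$

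This gives the algorithm in Figure 1.

> 1. *Input:* the values of $\gamma$ on the prefix design;
> 2. start with one link to receiver 1, of probability $\gamma(\{1\})$;
> 3. **foreach** $i=2,\ldots,N$ **do**
> 4. &emsp;list the points $p$ satisfying (4) for $U=[i-1]$;
> 5. &emsp;for each $t$ with $i\in U_t$, discard those violating (4) for $U=U_t\cap[i-1]$;
> 6. &emsp;**if** more than one point remains **then** report failure and stop;
> 7. &emsp;attach $i$ at the remaining point $(k,A)$ by a link of probability $\gamma(\{i\})/A$;
> 8. **enddo**
> 9. *Output:* the loss tree.

Fig. 1. Prefix Insertion Algorithm (PI).

*Theorem 5:* Let $r\ge1$. For each loss tree, PI with exact input either returns that tree or reports failure. It fails with probability at most $2N^2(3/4)^r$, and uses $O(rN^2)$ arithmetic operations and comparisons.

Receiver $N$ lies in at most $r+2$ groups. By Theorem 3, the prefix design is therefore not identifying when $r<N-2$. It succeeds with high probability on each tree, but never on all trees at once.

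## V. Inference from Measured Probabilities

Let $\mathcal C(\varepsilon,\rho,\ell)$ be the class of loss trees with all $\alpha_k\in[\varepsilon,1-\varepsilon]$, at most $\rho$ children per node, and at most $\ell$ links from the source to any receiver. Let $\widehat\gamma(U)$ be the fraction of $n$ independent probes that reach some member of $U$. The **minimum distance classifier** selects a tree in the class that minimizes $\max|\gamma(U)-\widehat\gamma(U)|$ over the design. We make no claim about its running time.

*Theorem 6:* There is a constant $C_1$ such that $M=\lceil C_1N\log N\rceil$ groups, drawn independently from $\mu$, have the following property with probability tending to 1. For all $\varepsilon,\rho,\ell$, any two trees in $\mathcal C(\varepsilon,\rho,\ell)$ with different topologies differ by more than

$$\Delta=\varepsilon^{3\rho\ell+1}/9$$

on some group. For such a design, the minimum distance classifier misclassifies the topology of any tree in the class with probability at most $2Me^{-n\Delta^2/2}$.

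For fixed $\varepsilon$ and $\rho$, and $\ell=O(\log N)$, the number of probes needed is polynomial in $N$. Without a restriction on the shape of the tree, no small design has a polynomial separation.

*Theorem 7:* Let $N\ge3$. For any design of $M\ge1$ groups there are two trees in $\mathcal C(1/4,N,3)$, with different topologies, that differ by at most $(3/4)^{(N-1)/\sqrt M}$ on every group.

Thus separating all topologies in that class by $N^{-O(1)}$ takes $\Omega(N^2/\log^2N)$ groups.

## VI. Summary and Conclusions

Counted in exact group reception probabilities, an unknown topology costs only a constant factor more than a known one, and the groups can be fixed in advance. The total membership of an identifying design is nevertheless quadratic, which leads to the law $\Theta(N^2/s)$. With measured probabilities, a near-linear number of counters suffices for shallow trees of bounded branching whose loss rates are bounded away from 0 and 1.

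It remains open to find the best constant in Theorem 2, to construct a linear design explicitly, and to decode one in polynomial time.

## VII. Proofs of the Theorems

We need a class of functions that is closed under fixing the membership of some receivers. A **tree function** on $S$ is a function $f=f_S$ of $U\subseteq S$, defined from a topology on $S$ by

$$f_k=a_k+b_k\prod_{j\in d(k)}f_j,\qquad a_k,b_k>0,$$

with the same convention at leaves as in (1). Each $f_k$ is strictly decreasing in $U\cap k$. Dividing each $f_k$ by $f_k(\emptyset)$ shows that $f$ is a multiple of $1-\gamma$ for some loss tree. A **bundle** is a union of one or more children of a single node. Three facts follow directly from the recursion.

(F1) Fixing $U$ outside a nonempty set $F$ gives a tree function on $F$ with the induced topology. Subtrees that miss $F$ become constant factors, and the affine maps along chains of single children are composed. A fixed receiver affects the coefficients of only one induced node, namely $k\cap F$, where $k$ is its nearest ancestor meeting $F$.

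(F2) Let $Z$ be a bundle, and let $\xi$ be the product of the $f_j$ over the children forming it. Then $f=a+b\xi$, where $a,b>0$ depend only on $U\setminus Z$. As functions of $U\setminus Z$, $a$ is nonincreasing and $b$ is strictly decreasing.

(F3) The difference $\partial_if(U)=f(U\setminus\{i\})-f(U\cup\{i\})$ is the product of the $b_k$ along the path to $i$ and of the $f_j$ over all branches $j$ hanging from that path.

A **box** consists of the eight sets $U\cup\bigcup_{i:x_i=1}D_i$, $x\in\{0,1\}^3$, where $U,D_1,D_2,D_3$ are disjoint and the $D_i$ are nonempty. We call $U$ its base. For a function $\varphi$ on $\{0,1\}^2$, put

$$\kappa(\varphi)=\frac{\varphi_{00}\varphi_{11}-\varphi_{01}\varphi_{10}}{\varphi_{00}+\varphi_{11}-\varphi_{01}-\varphi_{10}}.$$

Then $\kappa(a+b\varphi)=a+b\kappa(\varphi)$ for $b\ne0$. Also $\kappa$ vanishes on a product of two nonconstant functions, one of each argument. If $\varphi$ is $1-\gamma$ evaluated at $\emptyset,D_1,D_2,D_1\cup D_2$, then $\kappa(\varphi)=1-B(D_1,D_2)$, the shared loss of [7].

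*Lemma 1:* Let $f,g$ be tree functions, and consider a box. Suppose a node of $f$ contains $D_1\cup D_2$ and misses $D_3$, while a bundle of $g$ contains $D_1\cup D_3$ and misses $D_2$. Then $f\ne g$ somewhere on the box.

*Proof of Lemma 1:* We compute $\kappa$ in the arguments $x_1,x_2$, for each value of $x_3$.

Let $k$ be the given node. Harris's inequality for increasing events, applied conditionally on the probe crossing the top link, shows that $B(D_1,D_2)$ never exceeds the probability of that crossing. So $B<1$ in every loss tree, and $\kappa(f_k)>0$ by (F1). By (F2), $\kappa(f)=a(x_3)+b(x_3)\kappa(f_k)$, which is strictly decreasing in $x_3$.

On the other hand $g=a'(x_2)+b'(x_2)\xi(x_1,x_3)$, with $b'(0)\ne b'(1)$. The two lines $a'+b'\xi$ cross at some $(\xi_0,y_0)$, so $g=y_0+b'(x_2)(\xi-\xi_0)$. Hence $\kappa(g)=y_0$ for both values of $x_3$. ∎

A nonempty set $W$ is a **witness** for $f,g$ if, however $U$ is fixed outside $W$, the two restrictions are not identical.

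*Lemma 2:* Distinct tree functions on $S$ have a witness of size at most 3, and so $\mu(f=g)\le7/8$. If $f\equiv g$, then the topologies coincide and each ratio $f_k/g_k$ is constant.

*Proof of Lemma 2:* Suppose a node $k$ of one topology, say that of $f$, is absent from the other. Let $k'$ be the smallest node of $g$ containing $k$. Take $i,j\in k$ in different children of $k'$, and take $l\in k'\setminus k$. After exchanging $i$ and $j$ if necessary, $l$ is not in the child containing $j$. The other children then form a bundle containing $i,l$ and missing $j$. By Lemma 1, $\{i,j,l\}$ is a witness.

Now let the topologies coincide, and suppose $k$ is a minimal node with $f_k/g_k$ nonconstant. By minimality, this ratio is a nonconstant fractional linear function of $\prod_{j\in d(k)}g_j$. It therefore changes whenever the membership of any $i\in k$ changes. If $k=S$, then $\{i\}$ is a witness. Otherwise take a receiver $j$ in a sibling of $k$. By (F3), $\partial_jf/\partial_jg$ equals $f_k/g_k$ times a positive factor not involving $i$, so $\{i,j\}$ is a witness.

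If all the ratios are constant, then either $f\equiv g$ or the two functions differ everywhere. ∎

Sperner's theorem says that an antichain of subsets of an $s$-element set has measure at most $s^{-1/2}$. We include the short proof of the following known extension [14], [20].

*Lemma 3:* Let $S_1,S_2,S_3$ be disjoint sets of size at least $s$. A family containing no box with $D_i\subseteq S_i$ for all $i$ has measure at most $2s^{-1/16}$.

*Proof of Lemma 3:* Generate $U\cap S_i$ as an initial segment, of binomially distributed length, of a random ordering of $S_i$. Condition on the orderings and on the rest of $U$, and let $p$ be the conditional measure of the family. Take two independent copies of each length. By three applications of the Cauchy–Schwarz inequality, all eight resulting sets lie in the family with probability at least $p^8$. In that event the two copies of some length coincide, since there is no box. Hence $p^8\le3s^{-1/2}$. ∎

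A set of receivers is a **comb** of a topology if the non-singleton nodes induced on it form a chain. Subsets of combs are combs. A **top-down order** of a comb lists its elements by increasing depth in the induced topology, with ties broken arbitrarily. Every final segment of such an order is a bundle of the induced topology.

*Lemma 4:* Let $\nu,t,s$ be positive integers with $s\ge2$.

(i) If $G$ contains no $\nu$-element comb of a topology and $|G|\ge\nu ts$, then there are $t$ disjoint nodes, each containing at least $s$ elements of $G$.

(ii) If $G$ contains no $\nu$-element comb of either of two topologies and $|G|\ge(\nu t)^2s$, then $G$ has $t$ subsets of size at least $s$ that lie in pairwise disjoint nodes of each topology.

*Proof of Lemma 4:* (i) Call a node large if it contains at least $s$ elements of $G$. The minimal large nodes are disjoint; let there be $t'$ of them. Consider the path from the top to one of them, endpoints included. Fewer than $\nu$ of the branches hanging from it meet $G$, since one element from each would form a comb. Every element of $G$ lies in a branch that is not large and hangs from one of these paths. Thus $|G|\le t'\nu s$, and $t'\ge t$.

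(ii) By (i), there are sets $G_1,\ldots,G_t\subseteq G$ of size at least $\nu ts$ in disjoint nodes of the first topology. By (i) again, each $G_l$ has a list of $t$ disjoint nodes of the second topology, each containing at least $s$ of its elements. Choose an inclusion-minimal node among all the lists, assign it to its $G_l$, and remove that list. The chosen node meets at most one node of each other list; delete those nodes and repeat. Finally intersect each $G_l$ with its assigned node. ∎

For tree functions $f,g$, write $h=f-g$ and $E=\{h=0\}$, and define

$$I_j=\mu\{U\in E:\ U\triangle\{j\}\notin E\}.$$

*Proposition 1:* There is $c_0\in(0,1)$ such that $\sum_jI_j=O(N^{1-c_0})$, uniformly over pairs of tree functions on $R$.

*Proof of Proposition 1:* We show that every set $G$ of $m$ receivers contains a $j$ with $I_j=O(m^{-c_0})$. This bounds the $m$-th largest $I_j$, and the proposition follows by summation. We may assume that $m$ is large.

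Using only the two topologies, we choose a set $S\subseteq G$ and some receivers in it. We bound the average of $I_j$ over these receivers, for every pair of tree functions on $S$ with the induced topologies. By (F1), averaging over $U\setminus S$ then gives the same bound for the original pair. Put $\nu=\lceil m^{1/16}\rceil$.

1\. *$G$ contains a $\nu$-element comb $H$ of one topology*, say that of $g$. Fix a top-down order $\prec$ of $H$ for $g$, and let $\nu'=\lceil\sqrt\nu\rceil$. We claim that $H$ has a subset $S$ of one of two kinds:

(a) $S$ is a comb of both topologies, with a common top-down order, and $|S|\ge\nu^{1/4}$.

(b) $S$ is a disjoint union of sets $S_1,S_2,S_3$ of size $\Omega(\nu^{1/4})$ such that, in the induced topologies, $S_1\cup S_2$ is a node of $f$ and $S_1\cup S_3$ is a bundle of $g$.

Suppose first that $H$ contains a $\nu'$-element comb of $f$. Order it top-down for $f$, breaking ties by $\prec$. By the Erdős–Szekeres theorem, the two orders agree or are opposite on a subset $S$ of size at least $\sqrt{\nu'}$. Agreement gives (a). If they are opposite, no two elements of $S$ were tied, so final segments of the $f$-order are nodes of $f$ on $S$. Cutting $S$ into consecutive thirds $S_2,S_1,S_3$ in the order $\prec$ gives (b).

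Otherwise, by Lemma 4(i), $f$ induces on $H$ two disjoint nodes of size at least $2s$, where $s=\lfloor\nu/(4\nu')\rfloor$. Scan $H$ in the order $\prec$ until $s$ elements of one of them have been seen, and let $S_2$ consist of those elements. Let $S_1$ be the rest of that node, and let $S_3$ be the unseen part of the other. This gives (b).

In case (b), Lemmas 1 and 3 give $I_j\le\mu(E)=O(\nu^{-1/64})$ for all $j\in S$.

In case (a) we use the method of [6]. Number $S$ in the common order. Let $x_i$ be $1$ if $i\notin U$ and $-1$ otherwise, and let $\sigma_i=\operatorname{sgn}\partial_ih$. The average of $x_i\sigma_i\operatorname{sgn}h$ over $x_i$ equals $|\partial_i\operatorname{sgn}h|/2$. Hence $I_i\le\mathsf E[x_i\sigma_i\operatorname{sgn}h]$, and

$$\Bigl(\sum_iI_i\Bigr)^2\le\mathsf E\Bigl(\sum_ix_i\sigma_i\Bigr)^2\le|S|+2\sum_{j<i}\bigl|\mathsf E[x_ix_j\sigma_i\sigma_j]\bigr|. \tag{5}$$

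For $j<i$, leaf $j$ hangs directly from the path to $i$ in both topologies. By (F3), $\partial_if/\partial_ig$ depends on $x_j$ only through the factor $f_j/g_j$. So $\sigma_i$ is monotone in $x_j$, in a direction that does not depend on the other variables. Since $x_i\sigma_j$ does not depend on $x_j$,

$$\bigl|\mathsf E[x_ix_j\sigma_i\sigma_j]\bigr|\le\tfrac12\mathsf E|\partial_j\sigma_i|=\bigl|\mathsf E[x_j\sigma_i]\bigr|.$$

By Bessel's inequality, the last quantities sum over $j$ to at most $|S|^{1/2}$. Thus (5) is at most $3|S|^{3/2}$, and the average of $I_i$ over $S$ is $O(\nu^{-1/16})$.

2\. *$G$ contains no $\nu$-element comb of either topology.* Put $s=\lceil m^{1/3}\rceil$, so that $m\ge16\nu^8s$. Apply Lemma 4(ii) with $t=\nu$. Use it again to split each resulting set in two, and once more to split one of the two parts. We obtain disjoint sets $S^l_1,S^l_2,S^l_3$ of size at least $s$, for $1\le l\le\nu$. Let $S$ be their union. In both topologies induced on $S$, each $S^l_i$ is a node, and so are $H_l=S^l_1\cup S^l_2$ and $H_l\cup S^l_3$.

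Fix $l$ and omit it from the notation. On a box with base $U$ and $D_i\subseteq S_i$,

$$f=a+b\,f_{S_3}f_H,\qquad f_H=a_H+b_Hf_{S_1}f_{S_2},$$

with $a,b$ constant. Computing $\kappa$ in $x_1,x_3$ gives $\kappa_{13}=a$. Computing it in $x_1,x_2$, at $x_3=0$, gives $\kappa_{12}=a+bf_{S_3}(U)a_H$. So the values of $f$ on the box determine

$$\frac{f(U)-\kappa_{13}}{\kappa_{12}-\kappa_{13}}=\frac{f_H(U)}{a_H}. \tag{6}$$

The same holds for $g$, whose coefficients we write with primes.

Let $Q_l$ be the event that $f_{H_l}/a_{H_l}=g_{H_l}/a'_{H_l}$. By (6), any such box contained in $E$ has its base in $Q_l$. Hence $E\setminus Q_l$ contains no such box, and $\mu(E\setminus Q_l)\le2s^{-1/16}$ by Lemma 3. The events $Q_l$ are independent. By Lemma 2, each is either certain or has probability at most $7/8$.

Let $L=\lceil\log m\rceil$. If at least $L$ of the events are not certain, then every $I_j$ is at most

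$$\mu(E)\le(7/8)^L+2Ls^{-1/16}.$$

Otherwise, consider an $l$ for which $Q_l$ is certain. Given $U\setminus H_l$, the function $h$ is affine in $f_{H_l}$. So it vanishes identically or only on an antichain, and $I_j\le s^{-1/2}$ for all $j\in H_l$. For one preselected receiver from each $H_l$, the average of $I_j$ is then at most $L/\nu+s^{-1/2}$.

All these bounds are $O(m^{-c_0})$ with $c_0=2^{-10}$. ∎

*Proof of Theorem 1:* Let $f=1-\gamma$, $g=1-\gamma'$ and $\theta=c_0/3$. We may assume that $N$ is large. We may also assume $\mu(E)\ge N^{-\theta}$, since otherwise $K=\emptyset$ suffices.

1\. *$E$ contains a subcube of small codimension.* Reveal a random $U$ in steps. While unrevealed receivers remain and the restrictions of $f,g$ to them are distinct, reveal the membership of a witness $W$ for those restrictions, with $|W|\le3$. If $U\in E$, the process ends in a subcube contained in $E$.

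Consider a subcube $\mathcal Q$ at which a step is taken, and partition it into copies of $2^W$. Each copy that meets $E$ has at most 7 points of $E$, and at least one edge leaving $E$. Hence

$$\mu(E\cap\mathcal Q)\le7\sum_{j\in W}\mu\{U\in E\cap\mathcal Q:\ U\triangle\{j\}\notin E\}.$$

The subcubes at which a given $j$ is revealed are disjoint. Summing over $\mathcal Q$ shows that the mean number of steps, given $U\in E$, is at most $7\sum_jI_j/\mu(E)$. By Proposition 1, there are $K_0$ of size $O(N^{1-2\theta})$ and $V_0\subseteq K_0$ such that $f=g$ whenever $U\cap K_0=V_0$.

2\. *Common modules.* Let $F=R\setminus K_0$. By Lemma 2, the two trees induce the same topology on $F$. By (F1), we may regard $f,g$ as tree functions on $F$ whose coefficients depend on $U\cap K_0$ at no more than $2|K_0|$ nodes. Call these nodes affected.

When $U\cap K_0=V_0$, Lemma 2 gives $f_k=\lambda_kg_k$ for constants $\lambda_k$, with $\lambda_F=1$. For all values of $U\cap K_0$, replace the coefficients $(a'_k,b'_k)$ of $g$ by $(\lambda_ka'_k,\ \lambda_kb'_k/\prod_{j\in d(k)}\lambda_j)$, an empty product being 1. This leaves $g$ unchanged. Now $f$ and $g$ have the same coefficients at every unaffected node.

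Mark the affected nodes, their pairwise nearest common ancestors, and $F$. At most $4|K_0|+1$ nodes are marked. Partition $F$ into at most $8|K_0|+2$ **modules**, of two types.

- A *pendant module* is a marked leaf, or the union of those children of a marked node whose subtrees contain no marked node. With all other receivers fixed, $h$ is an affine function of one strictly decreasing function on the module.
- A *path module* consists of the receivers hanging from the unmarked nodes $v$ between a marked node and its nearest marked proper ancestor. In both $f$ and $g$, node $v$ applies the same map $t\mapsto a_v+y_vt$ to the value coming up the path. Here $y_v>0$ is strictly decreasing in the part of $U$ hanging from $v$. Write the composite map as $\psi(t)=\mathsf a+\mathsf bt$. With all other receivers fixed, $h$ is an affine function of $(\mathsf a,\mathsf b)$.

3\. *Zeros within a module.* Let $r=\lceil N^\theta\rceil$. We claim that each module $Z$ has a subset $Z^0$, of size at most $3r$, with the following property. However $U$ is fixed outside $Z\setminus Z^0$, the function $h$ vanishes either identically or with probability at most $2r^{-1/2}$.

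If $|Z|<r$, take $Z^0=Z$. For a larger pendant module, take $Z^0=\emptyset$ and apply Sperner's theorem.

Next, suppose that the path of a path module can be cut into a lower and an upper part, each carrying at least $r$ receivers. Write $\psi=\psi_2\circ\psi_1$ accordingly, and take $Z^0=\emptyset$. If $h$ does not involve $\mathsf a$, Sperner's theorem applies, because $\mathsf b=\prod y_v$ is strictly decreasing. Otherwise the equation $h=0$ reads $\psi_2(\psi_1(t))=t'$ for fixed reals $t,t'$. We split its solutions by the sign of $\psi_1(t)$.

Given a lower part with $\psi_1(t)>0$, the left side is strictly decreasing in the upper part. These solutions have total measure at most $r^{-1/2}$.

Given the upper part, any remaining solution has $\psi_1(t)=\psi_2^{-1}(t')\le0$. Each map $t\mapsto a_v+y_vt$ sends $[0,\infty)$ into $(0,\infty)$. So, for such a solution, every input along the lower path is negative. Enlarging $U$ on the lower part lowers some of the $y_v$, and hence strictly raises $\psi_1(t)$. These solutions therefore form an antichain, and also have measure at most $r^{-1/2}$.

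Finally, suppose that no such cut exists. Then some node $v$ of the path has fewer than $r$ receivers of $Z$ hanging above it, and fewer than $r$ hanging from path nodes below it. Put those receivers in $Z^0$. The rest act only through $y_v$ and are treated as a pendant module. This proves the claim.

4\. *Conclusion.* Let $K$ be the union of $K_0$ and all the $Z^0$, so that $|K|=O(N^{1-\theta})$. Fix a value of $U\cap K$ for which $h\not\equiv0$. By Lemma 2 there is a witness lying in at most three modules. So $h\not\equiv0$ still holds after all other modules are fixed arbitrarily.

Reveal the remaining modules one at a time. Before each is revealed, choose values for the later ones such that $h$ is not identically zero on the current one. By step 3, $h$ remains nonzero at those values except with probability $2r^{-1/2}$. Hence $\mu(E\setminus E_K)\le6r^{-1/2}$, and the theorem holds with $c=\theta/2$. ∎

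Let $\mathcal J_m$ be the class of sets $\{U:|f(U\cap K)-g(U\cap K)|>t\}$, where $1\le|K|\le m$, $t\ge0$, and $f,g$ are tree functions on $K$.

*Lemma 5:* The class $\mathcal J_m$ has at most $(NM)^{C_2m}$ distinct traces on any $M$ groups. If the groups are drawn independently from $\mu$, then, except with probability $8(NM)^{C_2m}e^{-M/8192}$, every $J\in\mathcal J_m$ with $\mu(J)\ge1/8$ contains at least $M/16$ of them.

*Proof of Lemma 5:* There are at most $N^m(2m)^{4m}$ choices of $K$ and the two topologies. For each choice, membership of a group is decided by the sign of $(f-g)^2-t^2$. This is a polynomial of degree at most $4m$ in at most $8m$ parameters. By Warren's theorem, in the form given in [12], $M\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDM/v)^v$ sign patterns. The first assertion follows, on padding the list if $M<v$.

The second assertion is the Vapnik–Chervonenkis inequality [4, Theorem 12.5] with $\eta=1/16$. That inequality bounds the probability that some set in a class has frequency more than $\eta$ from its measure by $8e^{-M\eta^2/32}$ times the maximal number of traces. ∎

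*Proof of Theorem 2:* Let $M=C_0N$, $m=\lceil CN^{1-c}\rceil$ and $q=CN^{-c}$, with $c,C$ as in Theorem 1. Given distinct loss trees, take $K$ from Theorem 1, enlarged to be nonempty if necessary. Choose $U^*\notin E$ and set

$$J=\{U:\ (U\cap K)\cup(U^*\setminus K)\notin E\}.$$

Then $J\in\mathcal J_m$ by (F1), and $\mu(J)\ge1/8$ by Lemma 2. Since $J$ is disjoint from $E_K$, we have $\mu(E\cap J)\le q$.

As $m\log N=o(N)$, Lemma 5 shows that, with probability tending to 1, every such $J$ contains at least $M/16$ of the groups. If the design nevertheless fails, then some $E$ contains all the groups. In that case at least $M/16$ of them lie in a single member of

$$\mathcal H=\{J\setminus J':\ J,J'\in\mathcal J_N,\ \mu(J\setminus J')\le q\}.$$

To bound the probability of this event, draw $\lceil M/q\rceil$ further groups. By Markov's inequality, with conditional probability at least $1/2$ the offending member contains at most $4M$ of them, and so at most $5M$ groups in all.

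For large $N$ the combined sample has size at most $N^3$. By Lemma 5, $\mathcal H$ has at most $N^{8C_2N}$ traces on it. Condition on the combined sample up to order. A trace of size at most $5M$ occupies at least $M/16$ of the first $M$ positions with probability at most $2^M(5q)^{M/16}$. The event therefore has probability at most

$$2N^{8C_2N}\,2^M\,(5CN^{-c})^{M/16}.$$

This tends to 0 for any fixed integer $C_0>128C_2/c$. ∎

*Proof of Theorem 3:* (i) Suppose that the groups containing $i$ do not span. Then some $w\ne0$ satisfies $\sum_{j\in U}w_j=0$ on all of them.

Place two nodes $+$ and $-$ under a common top node. Attach each $j\ne i$ with $w_j\ne0$ to the node given by the sign of $w_j$, by a link of loss rate $e^{-|w_j|}$. Attach the other $j\ne i$ to the top node. Attach $i$ to $+$ in one tree and to $-$ in the other. Choose $\alpha_+$ so that $(1-\alpha_+)/\alpha_+=e^{w_i}$, and give every remaining link probability $1/2$. Deleting empty branches and merging links in series yields two loss trees.

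Let $y_\pm$ be the product of $e^{-|w_j|}$ over the $j\in U\setminus\{i\}$ attached to $\pm$. By (1), the trees agree when $i\notin U$. When $i\in U$, their difference is a nonzero multiple of $\alpha_+y_+-(1-\alpha_+)y_-$. This vanishes exactly when $\sum_{j\in U}w_j=0$. So the trees agree on the design. They are distinct, because the indicator vectors of all subsets containing $i$ span $\mathbb R^R$.

(ii) A binary topology has $2N-1$ links. Choose $\alpha$ at which, for each of the finitely many designs $\mathcal U$, the polynomial map $\alpha\mapsto(\gamma(U))_{U\in\mathcal U}$ attains its maximal rank. Suppose the procedure reads fewer than $2N-1$ values at $\alpha$. By the constant rank theorem, some $\alpha'\ne\alpha$ gives the same answers, and hence the same output. ∎

*Proof of Theorem 4:* The lower bound follows from Theorem 3(i). By Theorem 2, every set of $m$ receivers has an identifying design of size $O(m)$; for bounded $m$, use all subsets. Partition $R$ into at most $4N/s$ blocks of size at most $\lfloor s/2\rfloor$, and use such a design on the union of each two blocks. These $O(N^2/s)$ groups determine $\gamma$ on all single receivers and pairs, and hence determine the loss tree. ∎

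*Proof of Theorem 5:* The true point always satisfies (4), so by induction any tree returned is correct. By (3), $\phi_{(k,A)}([i-1])$ is strictly increasing in $A$. Line 4 therefore lists at most one point per link, and so fewer than $2N$ in all. This list does not depend on $U_1,\ldots,U_r$.

Take two distinct points, named so that $p=(k,A)$ is not on the path from the source to $p'$. Let $\xi=1-\gamma(U\cap k)/A$, which is positive and strictly decreasing in $U\cap k$. Conditioning on whether the probe reaches $p$ gives $\phi_{p'}=a+b\xi$, with $a>0$, while $\phi_p=\pi_k\xi$. Here $a$, $b$ and $\pi_k$ depend only on $U\setminus k$. So $\phi_{p'}/\phi_p$ changes whenever the membership of a receiver in $k$ changes, and it equals 1 for at most half of all $U$.

Each $U_t$ thus eliminates a given false point with probability at least $1/4$. A union bound over points and stages gives the failure probability. For a given $U$, all the values $\gamma(U\cap k)$ and $\pi_k(U)$ are found by one upward and one downward pass. Each stage therefore takes $O(rN)$ operations. ∎

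*Proof of Theorem 6:* Let $f,g$ be the functions $1-\gamma$ of the two trees, and choose $i,j,l$ as in the first paragraph of the proof of Lemma 2. For $U$ disjoint from $\{i,j,l\}$, put

$$\Gamma(f)=\partial_if(U)\,\partial_lf(U\cup\{j\})-\partial_if(U\cup\{j\})\,\partial_lf(U).$$

A bundle of $g$ contains $i,l$ and misses $j$, so $\Gamma(g)=0$ by (F2).

With the other receivers fixed, $f=a+b\,y_l\,(a'+b'y_iy_j)$. Here $y_i,y_j$ are the functions (1) of the branches into which $i$ and $j$ separate. The factors $y_l$ and $a'+b'y_iy_j$ are those of the branches into which $l$ and $\{i,j\}$ separate. All these quantities lie in $(0,1]$, and $a'\ge\varepsilon$. Direct calculation gives

$$\Gamma(f)=a'b^2b'\,y_l\,\partial_iy_i\,\partial_jy_j\,\partial_ly_l\ \ge\ \varepsilon\,\partial_if\,\partial_jf\,\partial_lf\ \ge\ \varepsilon^{3\rho\ell+1}.$$

The last step uses (F3): each difference is a product of at most $\rho\ell$ factors, each at least $\varepsilon$.

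If $|f-g|\le\Delta$ held on all eight sets obtained by adding some of $i,j,l$ to $U$, we would have $|\Gamma(f)-\Gamma(g)|\le8\Delta$, a contradiction. Hence $\{|f-g|>\Delta\}$ is a member of $\mathcal J_N$ of measure at least $1/8$. For large $C_1$, Lemma 5 shows that the design meets all such sets with probability tending to 1.

The classifier is then correct whenever $|\widehat\gamma-\gamma|\le\Delta/2$ on the whole design. Hoeffding's inequality gives the stated bound. ∎

*Proof of Theorem 7:* Let $s=(N-1)/\sqrt M$. The groups of size at most $s$ cover at most $Ms^2/2<\binom N2$ pairs, so some pair $\{i,j\}$ lies in none of them.

Let the first tree be the star whose top link has probability $1/2$ and whose leaf links have probability $1/4$. Obtain the second by adding the node $\{i,j\}$, with probability $1/2$ on its own link and on the links to $i$ and $j$. The two trees agree on $U$ unless $U\supseteq\{i,j\}$. A group of the design that contains both receivers has $|U|>s$, and by (1) the trees differ on it by $\frac1{32}(3/4)^{|U|-2}\le(3/4)^s$. ∎
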